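# Statistical Inference for High-Dimensional Minimum Variance Portfolios without Short Sales

Claude

*Autonomous unpublished manuscript*

ABSTRACT. If short sales are allowed, the smallest variance attainable with $d$ assets can be estimated from $n+1$ normal returns with a relative error of order $n^{-1/2}$, even when $d/n\to c\in(0,1)$. We determine what remains of this when short sales are forbidden. For covariance matrices with a bounded condition number and no further structure, we construct consistent estimators of the variance, the mean, the Sharpe ratio and the sector weights of the long-only minimum variance portfolio, for every $c\in(0,\infty)$. However, their minimax rate is $\exp\{-(\log^*n)^{1+o(1)}\}$, which is slower than the reciprocal of every iterated logarithm. The sample size needed for accuracy $\varepsilon$ is a tower of exponentials of height $(\log(1/\varepsilon))^{1+o(1)}$. If $d/n$ may grow, uniformly consistent estimation is possible if and only if it grows more slowly than every iterated logarithm of $n$.

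Key words: general asymptotics, minimax rate, minimum variance portfolio, non-smooth functional, short-sale constraint

## 1. Introduction

The sample minimum variance portfolio understates its risk when the number $d$ of assets is comparable with the sample size $n+1$. With short sales, this effect is well understood. El Karoui (2010) quantifies it for quadratic programs with linear constraints. Under normality and $d/n\to c\in(0,1)$, Glombek (2014) shows that the estimated minimum variance is too small by the factor $1-c$. He also derives central limit theorems with rate $\sqrt n$ for inference on the variance, the mean, the weights and the Sharpe ratio. Bodnar *et al.* (2019) develop further tests for the weights.

Related quadratic forms of the precision matrix can be estimated even if $d>n$ (Hong *et al.* (2026)). In the regression version of the problem with a bounded condition number, Kong & Valiant (2018) reach any fixed accuracy with $O(d^{1-a})$ observations, where $a>0$ depends on the accuracy.

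Many investors cannot sell short, and others impose this constraint because it reduces estimation error (Jagannathan & Ma (2003)). Much less is known about inference in their case. Fan *et al.* (2012) bound the absolute error of the plug-in variance by the largest entrywise error of the sample covariance matrix, which is of order $\sqrt{(\log d)/n}$. This gives consistency if the minimum variance stays away from zero. It gives no relative accuracy if risk can be diversified, so that the minimum variance is of order $1/d$. Kondor *et al.* (2017) analyze the plug-in portfolio for independent assets by the replica method. Gunther *et al.* (2026) and Kercheval & Sowunmi (2026) describe the long-only portfolio in factor models.

General results on functional estimation do not cover this problem either. Bias reduction methods such as that of Chang & Kuchibhotla (2026) require smoothness and $d=o(n)$. The logarithmic rates of Lepski *et al.* (1999) and Cai & Low (2011) concern non-smooth functions of coordinates which are observed directly, with noise. In a long-only portfolio, whether one asset is held depends on which other assets are held.

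The present paper shows that this dependence changes the order of the difficulty. For covariance matrices with a bounded condition number, we prove that the long-only minimum variance can be estimated consistently whenever $d/n\to c\in(0,\infty)$, and that its minimax relative error $\mathcal R$ satisfies

$$\exp(-A\log^*n\,\log\log^*n)\ \le\ \mathcal R\ \le\ A\exp(-\log^*n/A)$$

for a constant $A$. Here, $\log^*n$ counts how often the logarithm must be applied to bring $n$ down to one. The lower bound holds even for condition numbers arbitrarily close to one. It excludes a uniformly valid limit theorem with any polynomial, logarithmic or iterated logarithmic rate. We also find the exact growth condition on $d/n$ for consistency, which already fails for $d=n\log\log n$.

Several of our tools have known sources. Priors with matching moments go back to Lepski *et al.* (1999) and Cai & Low (2011), and perturbations with a spectral gap are familiar from deconvolution (Carroll & Hall (1988)). The second moment method for spiked matrices is used as in Banks *et al.* (2018). Our estimator builds on unbiased estimation of polynomials in the covariance matrix (Kong & Valiant (2018)), extrapolation in a noise level (Cook & Stefanski (1994)) and Chebyshev acceleration (Golub & Varga (1961)). To our knowledge, two ingredients are new. The first is a bias correction which can be composed with itself. The second is a chain of hedges in which each group of assets is exponentially harder to learn about than the preceding one.

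Section 2 fixes the setting and provides the tools. The main results are stated in section 3, and section 4 concludes. The longer proofs are collected in Appendix A.

## 2. Preliminaries

### 2.1. Definitions and assumptions

Let the excess returns of $d$ assets have mean $\mu$ and covariance matrix $\Sigma$, and write $\mathbb 1=(1,\dots,1)^t$. The *long-only minimum variance portfolio* (LO) has the weights

$$w_{\rm LO}=\operatorname{argmin}\{w^t\Sigma w:\ w\ge0,\ w^t\mathbb 1=1\}.$$

We are interested in these weights and in

$$\sigma^2_{\rm LO}=w_{\rm LO}^t\Sigma w_{\rm LO},\qquad \mu_{\rm LO}=w_{\rm LO}^t\mu,\qquad SR_{\rm LO}=\mu_{\rm LO}/\sigma_{\rm LO}.$$

Inequalities between vectors, the parts $x_\pm=\max\{\pm x,0\}$ and the product $x\circ y$ are understood componentwise. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix.

**Assumptions.**

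1. The excess returns $R_1,\dots,R_{n+1}$ are independent and $N_d(\mu,\Sigma)$-distributed, with $\mu$ and $\Sigma$ unknown.
2. $\Sigma\in\mathcal S_\kappa:=\{\Sigma: I\preceq\Sigma\preceq\kappa I\}$ for a fixed $\kappa>1$.
3. $d\ge c_0n$ for a fixed $c_0>0$.

Assumption 2 puts no restriction on the eigenvectors of $\Sigma$ and requires no sparsity. It implies $1/d\le\sigma^2_{\rm LO}\le\kappa/d$, so errors in the variance have to be measured as ratios. Assumption 3 covers $d/n\to c\in(0,\infty]$. Unless stated otherwise, constants and the meaning of "large $n$" depend only on $\kappa$ and $c_0$.

Let $\exp^{(j)}$ and $\log^{(j)}$ denote $j$-fold iterates, with $\exp^{(0)}(x)=x$. Our rates are expressed through

$$D=\max\{1,d/n\},\qquad \ell=\ell(n,d)=\min\{j\ge1:\ \exp^{(j)}(D)\ge n\}.$$

If $d/n$ is bounded, then $\ell=\log^*n+O(1)$. For $A\ge2$, we set

$$\varepsilon_A=\Big(\frac1A\min\Big\{1,\frac{d}{n\ell}\Big\}\Big)^{A\ell}.$$

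Constant factors in front of $\varepsilon_A$ can be absorbed by enlarging $A$. We will also use that $\exp^{(j)}(x)\ge2^jx$ for $x\ge0$.

### 2.2. Basic facts

We first remove the budget constraint.

**Proposition 1.** *The vector $v=w_{\rm LO}/\sigma^2_{\rm LO}$ is the unique maximizer of $2\,\mathbb 1^tz-z^t\Sigma z$ over $z\ge0$, and the maximum equals $\mathbb 1^tv=1/\sigma_{\rm LO}^2$. Under assumption 2, $\|v\|\le\sqrt d$, and $v$ is the fixed point of*

$$\Gamma(z)=\big(z-(\Sigma z-\mathbb 1)/\kappa\big)_+,$$

*which has Lipschitz constant at most $1-1/\kappa$.*

*Proof.* Write $z=sw$ with $w^t\mathbb 1=1$ and maximize over $s\ge0$ first. This gives the first assertion, and $\|v\|^2\le v^t\Sigma v=1/\sigma^2_{\rm LO}\le d$. The equation $\Gamma(v)=v$ restates the Karush–Kuhn–Tucker conditions. Finally, $\|I-\Sigma/\kappa\|\le1-1/\kappa$. □

The Helmert transformation turns the sample into independent $X_1,\dots,X_n\sim N_d(0,\Sigma)$, which are independent of the sample mean $\overline R$. A *statistic of order $m$* is a map $\Phi:(\mathbb R^d)^m\to\mathbb C^d$ which does not depend on $\Sigma$ and is evaluated at $m$ of these vectors. Suppose that $\Phi$ is $K$-Lipschitz for the Euclidean norms. We call it *$K$-regular* if $\|\Phi\|\le K\sqrt d$ everywhere, and *$K$-bounded* if $\max_j|\Phi_j|\le K$ everywhere.

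For a real $K$-regular statistic, the Gaussian Poincaré inequality (Boucheron *et al.* (2013), theorem 3.20) yields

$$\operatorname{Var}(a^t\Phi)\le\kappa K^2\|a\|^2,\qquad a\in\mathbb R^d. \tag{1}$$

For an $m\times k$ matrix $Z$ with independent standard normal entries, we have (Davidson & Szarek (2001), theorem II.13)

$$\mathbb P\big(\|Z\|>\sqrt m+\sqrt k+s\big)\le e^{-s^2/2},\qquad s\ge0. \tag{2}$$

The obvious way to estimate $(\mathbb E\Phi_j)^2$ multiplies two independent copies and thus doubles the sample size. The next result shows that a small additional fraction of observations is enough.

**Proposition 2.** *Let $\Lambda\ge50$, and let $\Phi$ be $e^\Lambda$-bounded of order $m\ge\Lambda^5$. There is an $e^{\Lambda^4}$-bounded statistic $\Psi$ of order at most $(1+1/\Lambda)m$ such that, for all $\Sigma$ and $j$,*

$$|\mathbb E\Psi_j-(\mathbb E\Phi_j)^2|\le2e^{-\Lambda}.$$

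*Proof.* See the Appendix. □

Repeated squaring allows us to pass the positive part through an expectation.

**Proposition 3.** *Let $K$ exceed a sufficiently large constant depending on $\kappa$. Let $\Phi$ be real and $K$-regular of order $m\ge\exp^{(3)}(K)$. There is a real $\exp^{(3)}(K)$-regular statistic $\Psi$ of order at most $2m$ such that, for all $\Sigma\in\mathcal S_\kappa$ and $j$,*

$$|\mathbb E\Psi_j-(\mathbb E\Phi_j)_+|\le1/K.$$

*Proof.* See the Appendix. □

The factor 2 in the order does not depend on $K$. For this reason, proposition 3 can be applied repeatedly although the variance grows at each step.

The lower bound uses the following pairs of distributions. Their fourth moments and the gap between their absolute first moments are controlled uniformly in the number of matched moments.

**Proposition 4.** *There are absolute constants $\gamma\in(0,1)$ and $N_0$ such that, for every integer $N\ge N_0$, there exist symmetric continuous distributions $P_N^+,P_N^-$ on $[-N,N]$ with the following properties. Their moments agree up to order $N$, their fourth moments are at most $1/4$, and*

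$$\int|x|\,dP_N^+-\int|x|\,dP_N^-\ge4\gamma .$$

*Proof.* Let $q$ be the probability density proportional to $(\sin u/u)^6$. It has a finite fourth moment. Its Fourier transform $\hat q$ is positive on $(-6,6)$ and zero elsewhere. Hence $q_\pm(u)=q(u)(1\mp\cos8u)$ are probability densities.

Let $P_N^\pm$ be the law of $sN\sin(U/N)$ with $U\sim q_\pm$. Since $|N\sin(U/N)|\le|U|$, a small absolute constant $s\in(0,1]$ gives the bound on the fourth moments. For $j\le N$, the function $\sin^j(u/N)$ contains only frequencies in $[-1,1]$. It is therefore orthogonal to $q(u)\cos8u$, and the moments agree. Finally, we use

$$|x|=\frac2\pi\int_0^\infty\frac{1-\cos\omega x}{\omega^2}\,d\omega. \tag{3}$$

By dominated convergence and (3), the gap tends, as $N\to\infty$, to

$$-2s\int|u|\cos(8u)q(u)\,du=\frac{2s}\pi\int_2^{14}\frac{\hat q(\omega-8)}{\omega^2}\,d\omega>0.\qquad\square$$

## 3. Inference under $(n,d)$-asymptotics

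### 3.1. Inference for the variance

Our estimator carries out the iteration $z\mapsto\Gamma(z)$ in expectation, with one application of proposition 3 per step. The resulting vector is very noisy, but its averages over many assets are accurate.

**Theorem 5.** *Under assumptions 1–3, there are a constant $A$ and, for large $n$, a real statistic $V=V(X_1,\dots,X_n)$ such that*

$$\mathbb E|a^t(V-v)|\le Ae^{-\ell/A}\sqrt d\,\|a\|$$

*for all $\Sigma\in\mathcal S_\kappa$ and $a\in\mathbb R^d$.*

*Proof.* See the Appendix. □

We define $1/\hat\sigma^2_{\rm LO}$ as the point of $[d/\kappa,d]$ which is closest to $\mathbb 1^tV$. The next theorem shows that the slow rate cannot be avoided.

**Theorem 6.** *Let assumptions 1–3 hold, and let $\beta\in(0,1)$. There are $A$ and $n_0$, depending on $\kappa,c_0,\beta$, such that for $n\ge n_0$ there exist $\sigma_0^2$ and two priors $\Pi^-,\Pi^+$ on $\mathcal S_\kappa$ with the following properties.*

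*(a) $\sigma^2_{\rm LO}\ge\sigma_0^2$ holds $\Pi^-$-almost surely, and $\sigma^2_{\rm LO}\le(1-\varepsilon_A)\sigma_0^2$ holds $\Pi^+$-almost surely.*

*(b) For each fixed $\mu$, the two mixture distributions of the sample have total variation distance at most $\beta$.*

*(c) Under both priors, the last $\lfloor d/2\rfloor$ assets have variance $\sqrt\kappa$ and are uncorrelated with each other and with all remaining assets.*

*Proof.* See the Appendix. □

The idea of the construction is as follows. The assets form a chain of groups. Each asset carries a hidden sign, which decides whether its loading is drawn from $P_N^+$ or from $P_N^-$. The next group loads on the portfolio formed with these signs.

Suppose that the data contain information $\delta$ per asset about the signs of one group. The loadings of the next group are then so poorly observed that matching about $\delta^{-1/2}$ moments leaves only information $\exp(-c\delta^{-1/2})$ per asset about its signs. The information therefore decays like the reciprocal of a tower.

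The short-sale constraint, on the other hand, responds to the negative parts of the loadings, and these are correlated with the signs. Hence the influence of a group on the minimum variance decays only geometrically along the chain.

We can now state the main result. Let

$$\mathcal R(n,d)=\inf_{\tilde\sigma^2}\ \sup_{\mu,\ \Sigma\in\mathcal S_\kappa}\mathbb E\Big|\frac{\tilde\sigma^2}{\sigma^2_{\rm LO}}-1\Big|,$$

where the infimum runs over all estimators.

**Theorem 7.** *Under assumptions 1–3, there is a constant $A$ such that, for large $n$,*

$$\Big(\frac1A\min\Big\{1,\frac d{n\ell}\Big\}\Big)^{A\ell}\le\mathcal R(n,d)\le Ae^{-\ell/A}. \tag{4}$$

*The estimator $\hat\sigma^2_{\rm LO}$ satisfies the upper bound.*

*Proof.* By proposition 1, $|\hat\sigma^2_{\rm LO}/\sigma^2_{\rm LO}-1|\le\kappa|\mathbb 1^t(V-v)|/d$. Theorem 5 now gives the upper bound.

For the lower bound, apply theorem 6 with $\beta=1/2$. The values of $\sigma^2_{\rm LO}$ under the two priors are separated by $\varepsilon_A\sigma_0^2\ge\varepsilon_A/d$. Comparing an estimator with the midpoint gives a test whose error probabilities add up to at least $1/2$. Since $\sigma^2_{\rm LO}\le\kappa/d$, we obtain $\mathcal R\ge\varepsilon_A/(8\kappa)$. □

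**Corollary 8.** *Let assumptions 1–3 hold and $n\to\infty$.*

*(a) $\mathcal R(n,d)\to0$ if and only if $d/n=o(\log^{(j)}n)$ for every fixed $j$.*

*(b) If $d/n\to c\in(0,\infty)$, then $\mathcal R(n,d)=\exp\{-(\log^*n)^{1+o(1)}\}$. In particular, $\mathcal R(n,d)\log^{(j)}n\to\infty$ for every fixed $j$.*

*(c) If $d\ge n\ell$ and $\ell\to\infty$, then $\log(1/\mathcal R(n,d))$ is of exact order $\ell$.*

*Proof.* By (4), $\mathcal R\to0$ is equivalent to $\ell\to\infty$. For large $n$, we have $\ell>j$ if and only if $D<\log^{(j)}n$. Together with $\log^{(j+1)}n=o(\log^{(j)}n)$, this proves (a).

In case (b), $\log(1/\mathcal R)$ lies between constant multiples of $\ell$ and of $\ell\log\ell$, while $\log^{(j)}n\ge\exp^{(\ell-1-j)}(1)$. Part (c) is immediate from (4). □

With short sales, the variance test of Glombek (2014) detects relative deviations of order $n^{-1/2}$. Without them, no test comes close to this.

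**Corollary 9.** *In the setting of theorem 6, every test of $H_0:\sigma^2_{\rm LO}\ge\sigma_0^2$ which has level $\alpha$ on $\mathcal S_\kappa$ has power at most $\alpha+\beta$ at some $\Sigma\in\mathcal S_\kappa$ with $\sigma^2_{\rm LO}\le(1-\varepsilon_A)\sigma_0^2$.*

*Proof.* The average rejection probability is at most $\alpha$ under $\Pi^-$, and hence at most $\alpha+\beta$ under $\Pi^+$. □

### 3.2. Inference for the mean, the weights and the Sharpe ratio

We estimate the remaining quantities by

$$\hat w_{\rm LO}=\hat\sigma^2_{\rm LO}V,\qquad\hat\mu_{\rm LO}=\hat w_{\rm LO}^t\overline R,\qquad\widehat{SR}_{\rm LO}=\hat\mu_{\rm LO}/\hat\sigma_{\rm LO}.$$

The vector $\hat w_{\rm LO}$ is not itself an admissible portfolio. It serves to estimate the total weight of a given sector $J\subset\{1,\dots,d\}$. We restrict the mean by $\|\mu\|^2\le d$, so that $\mu_{\rm LO}$ and $SR_{\rm LO}/\sqrt d$ are bounded.

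**Theorem 10.** *Under assumptions 1–3, consider the risks*

$$\mathbb E|\tilde\mu-\mu_{\rm LO}|,\qquad\max_J\mathbb E\Big|\sum_{j\in J}(\tilde w_j-w_{{\rm LO},j})\Big|,\qquad d^{-1/2}\,\mathbb E|\widetilde{SR}-SR_{\rm LO}|.$$

*Each of their minimax values over $\Sigma\in\mathcal S_\kappa$ and $\|\mu\|^2\le d$ satisfies both bounds in (4), and hence corollary 8. The estimators above satisfy the upper bounds.*

*Proof.* For $\|a\|\le\sqrt d$, we have $|a^tv|\le d$, and therefore

$$|a^t(\hat w_{\rm LO}-w_{\rm LO})|\le\frac\kappa d|a^t(V-v)|+\kappa\Big|\frac{\hat\sigma^2_{\rm LO}}{\sigma^2_{\rm LO}}-1\Big|.$$

This gives the upper bound for the weights. Next, $\overline R$ is independent of $V$, with $\mathbb E\|\overline R\|^2\le(1+\kappa)d$ and $\operatorname{Var}(v^t\overline R)\le d/n$. Theorem 5 thus yields $\mathbb E|V^t\overline R-v^t\mu|\le Cde^{-\ell/A}$. The other two upper bounds follow in the same way from $\mu_{\rm LO}=\sigma^2_{\rm LO}v^t\mu$ and $SR_{\rm LO}=\sigma_{\rm LO}v^t\mu$.

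For the lower bounds, let $J$ be the sector in theorem 6(c). By proposition 1, its total weight is $|J|\kappa^{-1/2}\sigma^2_{\rm LO}$. This is also the value of $\mu_{\rm LO}$ if $\mu$ is the indicator of $J$. For $\mu=\mathbb 1$, we have $SR_{\rm LO}=1/\sigma_{\rm LO}$. In each case, the priors separate the normalized target by a constant multiple of $\varepsilon_A$, and we conclude as in theorem 7. □

## 4. Conclusion

When risk can be diversified and the number of assets is comparable with the sample size, the characteristics of the long-only minimum variance portfolio can be estimated consistently without sparsity or a model for the eigenvectors. In the worst case, however, the required sample size is a tower of exponentials. Uniformly accurate inference at any conventional rate therefore needs assumptions beyond normality and bounds on the eigenvalues, although normality alone suffices with short sales and $c<1$.

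Three limitations should be noted. For bounded $d/n$, our bounds on $\log(1/\mathcal R)$ differ by a factor of order $\log\log^*n$. The constants are not optimized, and the estimator establishes what is attainable rather than offering a practical procedure. Finally, the lower bound extends to every larger model, but the upper bound is proved only for normal returns with a bounded condition number.

## Appendix A: Proofs

### A1. Proof of proposition 2

Let $\mathbb E_i$ integrate out the $i$th observation, and put $Q=m^{-1}\sum_{i=1}^m\mathbb E_i$. The $\mathbb E_i$ are commuting orthogonal projections in $L^2$. The operator $Q$ acts as multiplication by $1-r/m$ on the component of degree $r$ of the Hoeffding decomposition (Efron & Stein (1981)).

Set
$$N=\lceil18\Lambda^3\rceil,\qquad s=\lfloor m/(\Lambda N)\rfloor,\qquad \alpha=1/(2\Lambda N).$$
Since $m\ge\Lambda^5\ge\Lambda N$, we have $s/m\ge\alpha$. On functions with mean zero, the spectrum of $Q^s$ therefore lies in $[0,e^{-\alpha}]\subset[0,1/(1+\alpha)]$. With the Chebyshev polynomial $C_N$ of the first kind, define

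$$p(x)=\frac{C_N(2(1+\alpha)x-1)}{C_N(1+2\alpha)}=\sum_{i=0}^Nc_ix^i .$$

Then $p(1)=1$. Moreover,

$$C_N(1+2\alpha)\ge\tfrac12(1+2\sqrt\alpha)^N\ge\tfrac12e^{N\sqrt\alpha}\ge\tfrac12e^{3\Lambda},$$

so $|p|\le2e^{-3\Lambda}$ on $[0,1/(1+\alpha)]$. All roots of $p$ are positive, whence $\sum_i|c_i|=|p(-1)|\le C_N(4)\le8^N$.

Start from $\mathbf X^{(0)}=(X_1,\dots,X_m)$. Obtain $\mathbf X^{(r)}$ from $\mathbf X^{(r-1)}$ by putting $X_{m+r}$ into an independently and uniformly chosen position. Let $\Psi$ be the average, over these choices, of

$$\sum_{i=0}^Nc_i\,\Phi(\mathbf X^{(0)})\circ\Phi(\mathbf X^{(is)}).$$

Its order is $m+Ns\le(1+1/\Lambda)m$. Each $\mathbf X^{(r)}$ consists of distinct observations and is thus a 1-Lipschitz function of the data. Hence $\Psi$ is $(2\cdot8^Ne^{2\Lambda})$-bounded, and this constant is at most $e^{\Lambda^4}$.

The replacement chain has transition operator $Q$. With $\Phi_j^\circ=\Phi_j-\mathbb E\Phi_j$, it follows that

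$$|\mathbb E\Psi_j-(\mathbb E\Phi_j)^2|=\big|\mathbb E[\Phi_j^\circ\,p(Q^s)\Phi_j^\circ]\big|\le2e^{-3\Lambda}e^{2\Lambda}.\qquad\square$$

### A2. Proof of proposition 3

Fix $j$ and put $x=\mathbb E\Phi_j$. For $K\ge\kappa$, (1) gives $\operatorname{Var}\Phi_j\le K^3$. We use $x_+=(x+|x|)/2$ and split the integral (3) at $K^{-4}$ and at $K$.

*High frequencies.* The frequencies above $K$ contribute at most $4/(\pi K)$ and are dropped.

*Low frequencies.* Let $h(z)=\frac2\pi\int_0^{K^{-4}}(1-\cos\omega z)\omega^{-2}d\omega$. Then $h(0)=0$ and $|h''|\le2K^{-4}/\pi$, and boundedness of the sine integral gives $|h'|\le2$. Thus $|\mathbb Eh(\Phi_j)-h(x)|\le1/(\pi K)$.

*Intermediate frequencies.* Let $\omega\in[K^{-4},K]$, and choose $M=2^r$ with $K^{11}\le M<2K^{11}$. The statistic with components $e^{i\omega\Phi_j/M}$ is 1-bounded. Its $j$th mean $\varphi$ satisfies $|\varphi|\le1$ and $|\varphi-e^{i\omega x/M}|\le\omega^2K^3/(2M^2)$. Hence

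$$|\varphi^M-e^{i\omega x}|\le K^{-6}.$$

Apply proposition 2 to this statistic $r$ times, with $\Lambda_i=K^{4^i}$ for $i=0,\dots,r-1$. For large $K$,

$$\Lambda_r=K^{M^2}\le\exp(4K^{23})\le\tfrac12\exp^{(2)}(K),$$

and the requirement $m\ge\Lambda_i^5$ is met. We obtain an $e^{\Lambda_r}$-bounded statistic $\Psi_\omega$, continuous in $\omega$, of order at most $m\prod_i(1+1/\Lambda_i)\le2m$.

Let $e_i$ be the distance between $\varphi^{2^i}$ and the $j$th mean after $i$ steps. Then $e_0=0$, and $e_{i+1}\le3e_i+2e^{-K}$ as long as $e_i\le1$. Hence $e_r\le2M^2e^{-K}\le K^{-6}$, and

$$|\mathbb E\Psi_{\omega,j}-e^{i\omega x}|\le2K^{-6}.$$

Now define, componentwise,

$$\Psi=\frac12\Big(\Phi+h(\Phi)+\frac2\pi\int_{K^{-4}}^K\frac{1-\operatorname{Re}\Psi_\omega}{\omega^2}\,d\omega\Big).$$

Its bias for $x_+$ is at most $\frac12\big(\frac5{\pi K}+\frac4{\pi K^2}\big)\le1/K$. It is regular with constant at most $2K+K^4(1+e^{\Lambda_r})\le\exp^{(3)}(K)$. □

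### A3. Proof of theorem 5

Let $j_0$ be a large integer depending on $\kappa$, and put $T=\lfloor(\ell-2-j_0)/6\rfloor$. If $T<1$, then $\ell$ is bounded and $V=0$ suffices. Otherwise, set

$$m=\lfloor n/4^T\rfloor,\qquad K_0=2^{j_0}4^TD,\qquad K_i=\exp^{(4i)}(K_0).$$

By the minimality of $\ell$,

$$4^T\le K_0\le K_T\le\exp^{(6T+j_0)}(D)\le\exp^{(\ell-2)}(D)<\log n. \tag{5}$$

For large $n$ and $j_0$, it follows that $m\ge K_T$ and $K_0\ge8\kappa(1+d/m)$.

Starting from $V_0=0$, we construct real $K_i$-regular statistics $V_i$ of order $m_i$, with $m_0=0$. Given $V_i$, take $m$ unused observations as the rows of a matrix $X$. Let $\tilde X$ be its Frobenius projection onto the convex set $\{\|\cdot\|\le b\}$, where $b=2\sqrt\kappa(\sqrt m+\sqrt d)$. Put

$$\Phi=V_i-\frac1\kappa\Big(\frac1m\tilde X^t\tilde XV_i-\mathbb 1\Big).$$

We have $b^2/m\le K_i$, so $\|\Phi\|\le(K_i+K_i^2+1)\sqrt d$. The Lipschitz constant of $\Phi$ in the old observations is at most $K_i+K_i^2$. Since the projection is 1-Lipschitz, the constant in the new observations is at most $2bK_i\sqrt d/m\le K_i^2$. Thus $\Phi$ is $K_i^3$-regular and, in particular, $e^{K_i}$-regular.

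Let $V_{i+1}$ be the statistic which proposition 3 provides for $\Phi$ with $K=e^{K_i}$. It is $K_{i+1}$-regular, and $m_{i+1}\le2(m_i+m)$. Hence $m_T\le4^Tm\le n$.

By (2), $\mathbb P(\|X\|>b)\le e^{-(m+d)/2}$. The Cauchy–Schwarz inequality then gives $\|\mathbb E\tilde X^t\tilde X/m-\Sigma\|\le e^{-d/5}$ for large $n$. Since $X$ is independent of $V_i$, proposition 3 and (5) yield

$$\|\mathbb EV_{i+1}-\Gamma(\mathbb EV_i)\|\le\big(e^{-K_i}+K_ie^{-d/5}\big)\sqrt d\le2\sqrt d/K_0 .$$

By proposition 1, $V=V_T$ therefore satisfies $\|\mathbb EV-v\|\le(e^{-T/\kappa}+2\kappa4^{-T})\sqrt d$. By (1) and (5), the standard deviation of $a^tV$ is at most

$$\sqrt\kappa\,\|a\|\log n\le\sqrt\kappa\,4^{-T}\sqrt d\,\|a\|$$

for large $n$. Adding the two bounds completes the proof. □

### A4. Proof of theorem 6

We first treat one link of the chain. Write TV for the total variation distance, and set

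$$r_N=\frac1{60N},\qquad\delta_N=\frac{r_N^2}8 .$$

**Lemma 11.** *Let $k$ exceed an absolute constant, and let $N_0\le N\le(\log k)^2$. Let the vector $h$ satisfy one of the following conditions.*

*(i) $h$ is deterministic and $\|h\|^2\le r_N$.*

*(ii) $h=Hu$, where $H$ is deterministic with $k\|H\|^2\le1/2$, and $u\in\{\pm1\}^k$ takes each value with probability at most $2e^{\delta_Nk}2^{-k}$.*

*For $b\in\{\pm1\}^k$, let $Q_b$ be the law of $Y=Z-hx^t$. Here $Z$ has standard normal entries, $x_j\sim P_N^{b_j}$, and $h$, the entries of $Z$ and the $x_j$ are independent. If $b$ and $b'$ differ in one component, then ${\rm TV}(Q_b,Q_{b'})\le e^{-N}$.*

*Proof.* Suppose that the first component differs. Let $\mathcal G$ consist of the columns $Y_j$ and the moduli $|x_j|$ for $j\ge2$. The pair $(\mathcal G,h)$ has the same law under $b$ and $b'$ and is independent of $(x_1,Z_1)$.

Given $\mathcal G$, draw $h,h'$ independently from the conditional law of $h$, and put $\rho=h^th'$. Let $\nu=P_N^+-P_N^-$. The squared $L^2$ distance between the two conditional densities of $Y_1$, taken with respect to the standard normal law, is $\mathbb E[\phi(\rho)\mid\mathcal G]$, where

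$$\phi(\rho)=\iint e^{\rho ss'}\,\nu(ds)\,\nu(ds')=\sum_{i>N}\frac{\rho^i}{i!}\Big(\int s^i\,\nu(ds)\Big)^2 .$$

Consequently, $4\,{\rm TV}(Q_b,Q_{b'})^2\le\mathbb E\phi(\rho)$. For $|\rho|\le r_N$, the bound $i!\ge(i/e)^i$ gives

$$|\phi(\rho)|\le4\sum_{i>N}(e/60)^i\le e^{-3N}.$$

This settles case (i). In case (ii), $|\rho|\le1/2$ always holds, so

$$\mathbb E\phi(\rho)\le e^{-3N}+4e^{N^2}\,\mathbb P(|\rho|>r_N). \tag{6}$$

By Hoeffding's inequality, $\sum_{j\ge2}x_j^4\le k$ holds with probability at least $1-e^{-k/N^8}$. Condition on moduli with this property. The remaining parameter $\vartheta$ consists of $u$ and the signs of $x_2,\dots,x_k$. These signs are independent and uniform by symmetry.

Let $L_\vartheta$ be the likelihood ratio of $(Y_j)_{j\ge2}$ with respect to pure noise, and let $\mathbb E_0$ be the expectation under pure noise. With independent prior draws $\vartheta,\vartheta'$, put

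$$L=\mathbb E_\vartheta L_\vartheta,\qquad S=\mathbb E_{\vartheta,\vartheta'}\big[1_{\{|\rho|>r_N\}}L_\vartheta L_{\vartheta'}\big]\le L^2 .$$

The conditional probability that the two posterior draws satisfy $|\rho|>r_N$ equals $\mathbb E_0[S/L]$. This is at most $\mathbb E_0\sqrt S\le(\mathbb E_0S)^{1/2}$.

Now $\mathbb E_0L_\vartheta L_{\vartheta'}=\exp(\rho\sum_{j\ge2}x_jx_j')$. Its average over the signs is $\prod_{j\ge2}\cosh(\rho x_j^2)\le e^{k\rho^2/2}$. Therefore

$$\mathbb E_0S\le4e^{2\delta_Nk}\,e^{-kr_N^2/2}\,\mathbb E_{\rm unif}\,e^{k\rho^2},$$

where $u,u'$ are independent and uniform in the last expectation. Given $u'$, the variable $\rho=u^tH^tHu'$ is sub-Gaussian with variance proxy $k\|H\|^4\le1/(4k)$. Hence $\mathbb E_{\rm unif}\,e^{k\rho^2}\le\sqrt2$, and

$$\mathbb P(|\rho|>r_N)\le3e^{-kr_N^2/8}+e^{-k/N^8}.$$

Since $N\le(\log k)^2$, the right-hand side of (6) is at most $e^{-2N}$ for large $k$. □

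We now prove theorem 6 in four steps. All $o(1)$ terms are uniform in $d\ge c_0n$.

**Step 1: Parameters.** Fix constants in the following order:

- a large integer $N_*\ge\max\{N_0,24\}$, depending on $\beta$;
- a small $\zeta\in(0,1/4)$, depending on $\kappa$;
- a large integer $A_1\ge2$, depending on $\zeta$;
- a small $\lambda_0\in(0,\gamma]$, depending on $\kappa$ and $N_*$.

Set

$$T=A_1\ell,\qquad k=\Big\lfloor\frac{\zeta d}{T+1}\Big\rfloor,\qquad\lambda^2=\lambda_0^2\min\{1,k/n\}.$$

With $\bar N=\lceil2\log k\rceil$ and $D'=\max\{1,k/n\}$, define

$$N_1=\min\{\bar N,\lceil N_*D'\rceil\},\qquad N_{l+1}=\min\{\bar N,\lfloor e^{N_l/4}\rfloor\}.$$

We have $T=O(\log\log n)$. For large $n$, it follows that $k\ge\zeta d/(4T)\ge n/\log n$ and $N_*\le N_l\le(\log k)^2$.

We claim that $N_T=\bar N$. For $N\ge24$, we have $\lfloor e^{N/4}\rfloor\ge8e^{N/8}$. The sequence thus increases strictly until it reaches $\bar N$, and

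$$N_l\ge\min\{\bar N,\,8\exp^{(l-1)}(D')\}.$$

Choose $A_1$ such that $2^{T-\ell}\ge4T/\zeta$ for all $\ell\ge1$. Then $\exp^{(T-\ell)}(D')\ge D$. The claim follows because

$$\bar N\le2\log n+2\log D+1\le5\exp^{(\ell-1)}(D).$$

**Step 2: The market.** Let $\iota\in\{+,-\}$ denote the hypothesis. For $l<T$, draw independent uniform sign vectors $b^{(l)}\in\{\pm1\}^k$ and put $u^{(l)}=b^{(l)}$. Put $b^{(T)}=\iota\mathbb 1$ and $u^{(T)}=\mathbb 1$. Given the signs, draw all $x_j^{(l)}\sim P_{N_l}^{b_j^{(l)}}$ for $l\le T$ independently, and put $x^{(T+1)}=\mathbb 1$.

For these parameters, take independent standard normal $y\in\mathbb R$ and $\xi^{(l)}\in\mathbb R^k$, and define

$$\eta^{(1)}=\xi^{(1)}-\frac\lambda{\sqrt k}x^{(1)}y,\qquad\eta^{(l)}=\xi^{(l)}-\frac\lambda kx^{(l)}\big(u^{(l-1)}\big)^t\eta^{(l-1)},\quad2\le l\le T+1. \tag{7}$$

Stack these vectors into $\eta\in\mathbb R^{d_1}$, where $d_1=(T+1)k$. Put $d_2=\lfloor d/2\rfloor$ and $d_0=d-d_1-d_2\ge d/4$. With further independent standard normal vectors $g_0\in\mathbb R^{d_0}$ and $g_2\in\mathbb R^{d_2}$, the centred returns are $\kappa^{1/4}$ times

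$$\Big(\ \frac y{\sqrt{d_0}}\mathbb 1+\Big(I-\frac{\mathbb 1\mathbb 1^t}{d_0}\Big)g_0,\qquad\frac y{\sqrt{d_0}}\mathbb 1+\eta,\qquad g_2\ \Big). \tag{8}$$

Write $\langle\cdot\rangle$ for the average over $k$ components. By Chebyshev's inequality, $\langle(x^{(l)})^2\rangle\le1$ holds for all $l$ with probability $1-o(1)$. On this event, (7) reads $(I+B)(y,\eta)=(y,\xi)$, where $B$ is block subdiagonal and $\|B\|\le\lambda$.

The second block of (8) is $\eta$ plus the average of the first block in every component. The added term is a linear map of norm $\sqrt{d_1/d_0}\le2\sqrt\zeta$. The covariance matrix of (8) therefore has its eigenvalues between

$$\frac{(1-2\sqrt\zeta)^2}{(1+\lambda)^2}\qquad\text{and}\qquad\frac{(1+2\sqrt\zeta)^2}{(1-\lambda)^2}.$$

For small $\zeta$ and $\lambda_0$, this shows that $\Sigma\in\mathcal S_\kappa$. Property (c) holds by construction.

**Step 3: The minimum variance.** By proposition 1, the reciprocal minimum variances of uncorrelated sets of assets add up. A portfolio of the first two blocks of (8), with weights $w_0$ and $w_1$, has the centred return

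$$\frac y{\sqrt{d_0}}+w_1^t\eta+w_0^t\Big(I-\frac{\mathbb 1\mathbb 1^t}{d_0}\Big)g_0 .$$

Equal weights within the first block are optimal. The minimum variance of these two blocks is thus $d_0^{-1}\min\operatorname{Var}(y+z^t\eta)$, taken over $z\ge0$ with $\mathbb 1^tz\le\sqrt{d_0}$.

The last constraint can be dropped. Indeed, the minimizer over all $z\ge0$ has variance at most 1, so $1+\|z\|^2\le(1+\lambda)^2\le2$ and $\mathbb 1^tz\le\sqrt{d_1}\le\sqrt{d_0}$.

Write $y+z^t\eta=a_0y+k^{-1/2}\sum_la_l^t\xi^{(l)}$, and put $t_l=\langle x^{(l)}a_l\rangle$ and $t_{T+2}=0$. By (7), $a_0=1-\lambda t_1$, and the $l$th block of $z$ is $k^{-1/2}(a_l+\lambda t_{l+1}u^{(l)})$, the second term being absent for $l=T+1$. We have to minimize

$$(1-\lambda t_1)^2+\sum_{l=1}^{T+1}\langle a_l^2\rangle\qquad\text{subject to}\qquad a_l\ge-\lambda t_{l+1}u^{(l)}\ \text{ for all }l.$$

Let $G_l$ be the maximum of $2t_l-\sum_{i\ge l}\langle a_i^2\rangle$ under the constraints with index at least $l$. These constraints define a cone. If $G_l>0$, the least value of $\sum_{i\ge l}\langle a_i^2\rangle$ for a given $t_l\ge0$ is therefore $t_l^2/G_l$. In particular, if $G_1>0$, the minimum above equals $1/(1+\lambda^2G_1)$, and

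$$\frac{\sqrt\kappa}{\sigma^2_{\rm LO}}=d_2+d_0+d_0\lambda^2G_1. \tag{9}$$

*A recursion for $G_l$.* Clearly $G_{T+1}=1$. For $l\le T$, the maximum of $\langle2x^{(l)}a-a^2\rangle$ over $a\ge-\tau u^{(l)}$ is

$$\psi_l(\tau)=\big\langle(x^{(l)})^2-(x^{(l)}+\tau u^{(l)})_-^2\big\rangle .$$

This function is concave and at most 1, with $\psi_l(0)\ge0$. Its derivative is 2-Lipschitz, and $\psi_l'(0)=2m_l$ with $m_l=\langle u^{(l)}x_-^{(l)}\rangle\le1$.

For $l<T$, proposition 4 gives $\mathbb Em_l\ge\gamma$. For $l=T$, the expectations $m^\pm=\frac12\int|x|\,dP^\pm_{N_T}$ under the two hypotheses satisfy $m^+-m^-\ge2\gamma$. With probability $1-o(1)$, all $m_l$ are positive. Negative values of $\tau$ are then of no use, and backward induction gives $G_l\in(0,1]$ and

$$G_l=F_l(\lambda^2G_{l+1}),\qquad F_l(g)=\max_{\tau\ge0}\{\psi_l(\tau)-\tau^2/g\}.$$

For $\tau\ge0$, we have $2m_l-2\tau\le\psi_l'(\tau)\le2m_l$. For $g\in(0,1]$, the maximizer $\tau$ therefore lies in $[m_lg/(1+g),\,m_lg]\subset[0,1]$. The envelope theorem gives $F_l'(g)=\tau^2/g^2$. Hence

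$$\frac{m_l^2}4\le F_l'(g)\le1,\qquad\frac{m_l^2\,g}{1+g}\le F_l(g)-\psi_l(0)\le m_l^2\,g. \tag{10}$$

*The gap between the hypotheses.* Let $\bar G_l^\pm$ solve the same recursion with $\bar\psi_l=\mathbb E\psi_l$ in place of $\psi_l$. The bounds (10) hold for this recursion too, with $\mathbb Em_l$ in place of $m_l$. Only $\bar\psi_T$ depends on the hypothesis. Its value at zero is half the second moment of $P^\pm_{N_T}$, which does not. Since $\lambda\le\gamma$,

$$\bar G_T^+-\bar G_T^-\ge\lambda^2\Big(\frac{(m^+)^2}{1+\lambda^2}-(m^-)^2\Big)\ge\lambda^2(4\gamma^2-\lambda^2)\ge\lambda^2\gamma^2 .$$

Iterating the first bound in (10) gives

$$\bar G_1^+-\bar G_1^-\ge\Delta:=(\lambda^2\gamma^2/4)^T.$$

*Random fluctuations.* The fourth moment bound implies

$$\mathbb E\sup_{[0,1]}|\psi_l-\bar\psi_l|\le\mathbb E|\psi_l(0)-\bar\psi_l(0)|+\int_0^1\mathbb E|\psi_l'(\tau)-\bar\psi_l'(\tau)|\,d\tau\le\frac C{\sqrt k}.$$

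By (10), $|G_1-\bar G_1^\iota|$ is at most the sum of these $T$ suprema. As $\lambda^2\ge c/T$, we have $\Delta\ge n^{-o(1)}$, whereas $T/\sqrt k\le n^{-1/3}$. Thus $|G_1-\bar G_1^\iota|\le\Delta/4$ with probability $1-o(1)$.

Let $\Pi^\iota$ be the law of $\Sigma$ conditioned on this event and on the preceding two events of probability $1-o(1)$. The values of (9) under the two priors are separated by $d_0\lambda^2\Delta/2$ and are at most $2d$. This proves (a) with relative gap $\lambda^2\Delta/16$. Since $k\ge\zeta d/(4A_1\ell)$, this gap is at least $\varepsilon_A$ for large $A$.

**Step 4: The two hypotheses are nearly indistinguishable.** The conditioning in step 3 changes the distributions by $o(1)$ in total variation, so we work with the unconditioned parameters.

Let $\mathbf y$ contain the $n+1$ observations of $y$, and let the rows of $Y_l$ be the observations of $\eta^{(l)}$. Put $\mathcal D_l=(\mathbf y,Y_1,\dots,Y_l)$. The sample is generated from $\mathcal D_T$ by a mechanism which does not depend on the unknown parameters. It thus suffices to compare the two laws of $\mathcal D_T$. By (7),

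$$Y_l=Z_l-h_l\big(x^{(l)}\big)^t,\qquad h_1=\frac{\lambda\mathbf y}{\sqrt k},\qquad h_l=H_lu^{(l-1)},\quad H_l=\frac\lambda kY_{l-1},$$

with independent standard normal matrices $Z_l$. We modify this process in two ways.

*First modification.* Replace $h_1$ by zero if $\|h_1\|^2>r_{N_1}$, and replace $H_l$ by zero if $k\|H_l\|^2>1/2$.

In the original process, (2) and the covariance bounds of step 2 show that, with probability $1-o(1)$, we have $\|\mathbf y\|^2\le3n$ and $\|Y_l\|\le4(\sqrt{n+1}+\sqrt k)$ for all $l$. On this event,

$$\|h_1\|^2\le3\lambda_0^2/D',\qquad k\|H_l\|^2\le96\lambda_0^2.$$

Since $N_1\le2N_*D'$, no replacement occurs on this event if $\lambda_0^2\le1/(360N_*)$. The first modification therefore costs $o(1)$ in total variation.

*Second modification.* Proceed successively for $l=1,\dots,T-1$. Let $p_l(\cdot\mid\mathcal D_l)$ be the conditional law of $b^{(l)}$ in the process as modified so far, and put

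$$i_l=\log\big(2^kp_l(b^{(l)}\mid\mathcal D_l)\big).$$

If $i_l>\delta_{N_{l+1}}k$, let $u^{(l)}$ be a fresh uniform sign vector instead of $b^{(l)}$. Given $\mathcal D_l$, the resulting vector $u^{(l)}$ satisfies condition (ii) of lemma 11 with $N=N_{l+1}$. Neither modification depends on $\iota$.

In the modified process, lemma 11 applies to each $Y_l$ conditionally on $\mathcal D_{l-1}$. For $l<T$, the components of $b^{(l)}$ are independent of each other and of $\mathcal D_{l-1}$. The chain rule for mutual information gives

$$\mathbb Ei_l=I\big(b^{(l)};Y_l\mid\mathcal D_{l-1}\big)\le\sum_{j=1}^kI\big(b_j^{(l)};Y_l\mid\mathcal D_{l-1},b_{-j}^{(l)}\big)\le ke^{-N_l}.$$

The last step uses that the information about a fair sign is at most the total variation distance between the two conditional laws.

Further, $\mathbb P(i_l<-s)\le e^{-s}$ for $s\ge0$, so $\mathbb E(i_l)_-\le1$. We also have $N_{l+1}^2\le e^{N_l/2}$. By Markov's inequality, the probability that any sign vector is replaced is at most

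$$\sum_{l<T}\frac{ke^{-N_l}+1}{\delta_{N_{l+1}}k}\le28800\sum_{l<T}\Big(e^{-N_l/2}+\frac{\bar N^2}k\Big)\le86400\,e^{-N_*/2}+o(1).$$

Here we used that $N_l$ increases strictly until it equals $\bar N$, and that $e^{-\bar N/2}\le1/k$. The processes with and without the second modification can be coupled to agree until the first replacement. Hence this probability bounds the cost of that modification.

Finally, the two hypotheses differ only in $b^{(T)}=\pm\mathbb 1$. Change these $k$ signs one at a time. By lemma 11, the two modified laws of $\mathcal D_T$ have distance at most $ke^{-N_T}\le1/k$. Altogether, the two mixture distributions have total variation distance at most

$$2\cdot86400\,e^{-N_*/2}+o(1).$$

This is at most $\beta$ if $N_*$ and $n$ are large, which proves (b). □
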